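\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\hP}{\widehat{\bP}}
\newcommand{\hR}{\widehat{\bR}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\he}{\hat{\boldsymbol{e}}}
\newcommand{\dR}{\Delta\bR}
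\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact Root-Swap Thresholds for Widely Spaced Sources in Large Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The root-MUSIC algorithm loses a source when a noise root comes closer to the unit circle than a signal root. Shaghaghi and Vorobyov named this event root-swap and proposed to avoid it by selecting the roots by maximum likelihood. We determine when root-swap occurs and how far this remedy reaches. The setting is a uniform linear array of $M\to\infty$ sensors, $N$ snapshots, white Gaussian noise, and finitely many Gaussian sources in fixed distinct directions. Root-swap has a sharp threshold, which is an explicit curve relating the subspace leakages of the strongest and the weakest source. It is strictly worse than the threshold of spectral MUSIC. For uncorrelated sources with array signal-to-noise ratios (SNRs) of order $\sqrt{\ln M/N}$ and $\ln^6M\le N=O(M)$, we also find the limiting success probability of maximum likelihood root selection. For one source with bounded array SNR and the same range of $N$, its threshold is a factor $\pi^2/4$ ($3.92$~dB) above the level below which every estimator fails. At that SNR, all estimators that use only the sample signal subspace fail. Finally, for every array size and every source separation, we show that the true noise roots have modulus at most $\tan(\frac{\pi}{4}-\frac{\pi}{2M})$, a bound that is attained with $M-2$ sources.
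\end{abstract}

\section{Introduction}
The multiple signal classification (MUSIC) algorithm \cite{Schmidt} estimates directions of arrival (DOAs) from the minima of a null spectrum. For a uniform linear array (ULA), root-MUSIC \cite{Barabell} uses instead the roots of that spectrum which are closest to the unit circle. Perturbation analysis shows that radial errors of the roots do not disturb the estimates, and root-MUSIC is therefore usually regarded as the better method at low signal-to-noise ratio (SNR) \cite{RaoHari,Krim}. This reasoning takes for granted that the correct roots are selected.

The breakdown of subspace methods has been attributed to subspace swap \cite{Thomas} and to subspace leakage \cite{Johnson}. Both are now well understood when the numbers of sensors $M$ and snapshots $N$ grow proportionally. A signal eigenvalue separates from the noise eigenvalues when the array SNR exceeds $\sqrt{M/N}$, and the leakage of its eigenvector has a known limit \cite{BGN}. Above this \emph{subspace swap threshold}, Vallet, Mestre and Loubaton \cite{Vallet} proved that MUSIC is consistent for widely spaced sources. Their estimator searches for each source in a prescribed interval, so the question of selection does not arise. ESPRIT was analyzed in the same regime in \cite{Wang}.

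The selection of roots was examined by Shaghaghi and Vorobyov \cite{SV}. They observed that a noise root can overtake a signal root without any subspace swap, and called this \emph{root-swap}. They approximated its probability by freezing the noise roots and treating the individual swaps as independent. They also proposed the root-swap root-MUSIC algorithm, which chooses among the roots by the stochastic maximum likelihood (SML) function, and demonstrated its benefit by simulation. A related selection step appears in \cite{MODEX}. More recently, Huber and Li \cite{HuberLi} gave a sufficient condition for correct selection: for separated frequencies and small noise, the extraneous roots avoid an annulus around the unit circle. To our knowledge, neither the threshold of root-swap nor the threshold of its remedy has been found before.

In this paper, we obtain three results.

The first holds for finite arrays and arbitrary source separation. We find the largest modulus that a true noise root can have for a given $M$. For $K\le M/2$ sources, we deduce that root-swap is impossible below a leakage level which depends only on $K$.

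The second is the exact root-swap threshold for $K$ fixed distinct directions as $M\to\infty$, for any $N\ge K$. Every source creates noise roots at its sidelobes, and these approach the unit circle as the leakage of that source decreases. Root-swap occurs when the sidelobe roots of the strongest source overtake the signal root of the weakest one. This happens strictly before spectral MUSIC breaks down, so the usual ranking of the two methods is reversed for widely spaced sources.

The third concerns SML root selection for the same geometry. When $M/N$ has a positive limit and the signal eigenvalues are distinct and above the subspace swap threshold, it removes the breakdown. More surprisingly, it can work far below that threshold. For uncorrelated sources with array SNRs of order $\sqrt{\ln M/N}$ and $\ln^6M\le N=O(M)$, the sample signal subspace carries asymptotically no information. The root angles, however, form locally a randomly shifted lattice of spacing $2\pi/M$, and the algorithm performs a likelihood search on this lattice. This yields its limiting success probability. For one source, its threshold is a factor $\pi^2/4$ above the level below which all estimators fail. The factor is the classical scalloping loss \cite{Harris}. A roughly uniform spread of extraneous zeros is familiar from linear prediction \cite{Kumaresan}, but here we need their exact local law.

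Section~\ref{sec:model} describes the model and the estimators. Root-swap is studied in Section~\ref{sec:swap} and SML root selection in Section~\ref{sec:ml}. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:A}--\ref{app:D}.

\section{System Model and Background}\label{sec:model}
We work with electrical angles $\omega$, taken modulo $2\pi$, and with the centered steering vector
\begin{equation}
\ba(\omega)\triangleq M^{-1/2}\big[e^{-jm\omega}\big]_{m=-(M-1)/2,\dots,(M-1)/2},\qquad \omega\in\mathbb C.
\end{equation}
The sources have distinct real angles $\omega_1,\dots,\omega_K$, with $K\le M-2$. Put $\ba_k\triangleq\ba(\omega_k)$ and $\bA\triangleq[\ba_1,\dots,\ba_K]$. We observe
\begin{equation}
\boldsymbol x(t)=\bA\boldsymbol s(t)+\boldsymbol w(t),\qquad t=1,\dots,N,\quad N\ge K,
\end{equation}
where all the vectors $\boldsymbol s(t)\sim\mathcal N_C(0,\bS)$ and $\boldsymbol w(t)\sim\mathcal N_C(0,\bI)$ are independent, and $\bS$ is positive definite. The \emph{array SNR} $S_{kk}$ is $M$ times the SNR of source $k$ at one sensor.

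The data covariance matrix is $\bR=\bI+\bV$ with $\bV\triangleq\bA\bS\bA^H$. The sample covariance matrix is $\hR$, and $\dR\triangleq\hR-\bR$. Let $\bP$ project onto the range of $\bA$, let $\bP^\perp\triangleq\bI-\bP$, and let $\hP$ project onto the $K$ leading eigenvectors of $\hR$. The subspace leakage of \cite{SV} is $\rho=1-\Tr\{\hP\bP\}/K$. We also need the \emph{overlaps}
\begin{equation}
\alpha_k\triangleq\|\hP\ba_k\|^2,\qquad \alpha_{\min}\triangleq\min_k\alpha_k,\qquad\alpha_{\max}\triangleq\max_k\alpha_k .
\end{equation}
Thus $1-\alpha_k$ is the leakage of source $k$. For fixed angles and large $M$, these leakages average to $\rho+o(1)$.

The true and estimated null spectra are
\begin{equation}
Q(\omega)\triangleq\ba^H(\bar\omega)\bP^\perp\ba(\omega),\qquad
\hQ(\omega)\triangleq1-\ba^H(\bar\omega)\hP\ba(\omega).
\end{equation}
As functions of $z=e^{j\omega}$, they are the root-MUSIC polynomials. Their zeros are symmetric about the real $\omega$ axis. By a \emph{root} we mean a zero with $\im\omega\ge0$, a real zero being counted with half its multiplicity. There are at most $M-1$ roots. The \emph{angle} of a root is $\re\omega$, and its \emph{depth} is $y=\frac M2\im\omega$, so that $|z|=e^{-2y/M}$.

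We compare three estimators. \emph{Root-MUSIC} returns the angles of the $K$ roots of $\hQ$ with the smallest depths. \emph{Spectral MUSIC} returns the $K$ lowest local minima of $\hQ$ over real $\omega$. \emph{Root-swap root-MUSIC} \cite{SV} returns the set $\Theta$ of $K$ root angles that minimizes
\begin{equation}\label{eq:sml}
F(\Theta)\triangleq\ln\det\Big(\bP_\Theta\hR\bP_\Theta+\frac{\Tr\{\bP_\Theta^\perp\hR\}}{M-K}\bP_\Theta^\perp\Big),
\end{equation}
where $\bP_\Theta$ projects onto the steering vectors of $\Theta$. We study the version in which all roots are candidates.

An estimator \emph{succeeds} if every source has an estimate within one beamwidth $2\pi/M$. We write $\sinc u=\sin u/u$. In all limits, $M\to\infty$ with $K$ and $\omega_1,\dots,\omega_K$ fixed, unless the angle is declared random.

\section{Root-Swap and Subspace Leakage}\label{sec:swap}
\subsection{Location of the noise roots}
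The approximation in \cite{SV} depends on the moduli of the true noise roots, that is, the roots of $Q$ other than $\omega_1,\dots,\omega_K$. The following result is proved in Appendix~\ref{app:A}. It needs no separation between the sources.

\begin{theorem}\label{th:annulus}
(a) Every true noise root satisfies
\begin{equation}\label{eq:annulus}
|z|\le\tan\Big(\frac\pi4-\frac{\pi}{2M}\Big).
\end{equation}
For every $M\ge3$, equality occurs for a configuration of $M-2$ sources.

(b) Let $M\ge2K$, and let $\hP$ be any orthogonal projector of rank $K$ with $\epsilon\triangleq\|\hP-\bP\|<(8K)^{-K}/7$. Then $\hQ$ has exactly $K$ roots of depth at most $\pi/4$. They are the continuations of the true signal roots, and they can be labeled so that $|\hat\omega_k-\omega_k|\le8\pi K^2(7\epsilon)^{1/K}/M$.
\end{theorem}

Since $\epsilon^2\le K\rho$, root-swap requires a leakage that stays away from zero, however large the array and however close the sources. We next find exactly how much is required when the sources are widely spaced.

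\subsection{The root-swap threshold}
For $y>0$ and $n\ge1$, let $x_n(y)$ be the solution of $\tan x/x=\tanh y/y$ in $(n\pi,n\pi+\pi/2)$. Put $x_0\triangleq0$ and
\begin{equation}\label{eq:g}
g_n(y)\triangleq\frac{y^2}{\sinh^2y}+\frac{x_n^2(y)}{\cosh^2y},\qquad n\ge0.
\end{equation}
These functions extend continuously to $y=0$, and each $g_n$ decreases strictly to zero. Define
\begin{equation}
\phi(\alpha)\triangleq g_0\big(g_1^{-1}(\alpha)\big),\quad 0<\alpha\le1,\qquad\qquad
\kappa\triangleq\cos^2x_1(0)\approx0.0472,
\end{equation}
and $\phi(0)\triangleq0$. Numerically, $g_1^{-1}(1)\approx2.2507$ and $\phi(1)\approx0.2298$. The ratio $g_0/g_1$ equals $\cos^2x_1(y)$, which increases with $y$. Hence
\begin{equation}\label{eq:order}
\kappa\alpha<\phi(1)\,\alpha\le\phi(\alpha)<\alpha,\qquad 0<\alpha\le1.
\end{equation}

\begin{theorem}\label{th:swap}
Let $N\ge K$ and $\bS$ depend on $M$ in any way. For every $\delta>0$, the following statements hold with probability tending to one.
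\begin{enumerate}
\item[(a)] If $\alpha_{\min}\ge\phi(\alpha_{\max})+\delta$, every source has a root-MUSIC estimate within $\delta/M$.
\item[(b)] If $\alpha_{\min}\le\phi(\alpha_{\max})-\delta$, some source has no root-MUSIC estimate within $\frac12\min_{k\ne l}|\omega_k-\omega_l|$.
\item[(c)] Both statements hold for spectral MUSIC with $\kappa\alpha_{\max}$ in place of $\phi(\alpha_{\max})$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:B} shows that source $k$ has its signal root at depth $g_0^{-1}(\alpha_k)$ and its shallowest noise roots at depth $g_1^{-1}(\alpha_k)$, in the limit. Case (b) is therefore a root-swap. For example, next to a source with negligible leakage, a second source is lost when its own leakage exceeds about $77\%$. The average leakage $\rho$ does not determine the outcome, since equal positive overlaps never cause a swap.

The theorem becomes explicit once the overlaps are known.

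\begin{corollary}\label{cor}
(a) Let $M/N\to c\in(0,\infty)$, and let $\bS$ be fixed, with distinct eigenvalues exceeding $\sqrt c$. Put
\begin{equation}
h(p)\triangleq\frac{p^2-c}{p(p+c)},\qquad\bar\alpha_k\triangleq[h(\bS)]_{kk}.
\end{equation}
The success probability of root-MUSIC tends to one if $\bar\alpha_{\min}>\phi(\bar\alpha_{\max})$, and to zero if $\bar\alpha_{\min}<\phi(\bar\alpha_{\max})$.

(b) Let $N\ge K\ge2$ be fixed, and let $\bS=M\boldsymbol\Sigma$ with $\boldsymbol\Sigma$ fixed. Let $\bZ$ have $N$ independent $\mathcal N_C(0,\boldsymbol\Sigma)$ columns, and put $\bar\alpha_k\triangleq1-[(\bI+\bZ\bZ^H)^{-1}]_{kk}$. The failure probability of root-MUSIC tends to
\begin{equation}
\Pr\{\bar\alpha_{\min}<\phi(\bar\alpha_{\max})\}\in(0,1).
\end{equation}

Both parts hold for spectral MUSIC with $\kappa\bar\alpha_{\max}$ in place of $\phi(\bar\alpha_{\max})$.
\end{corollary}

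Consider two or more uncorrelated sources with distinct powers, and lower all the powers by a common factor. As the weakest approaches $\sqrt c$, the ratio $\bar\alpha_{\min}/\bar\alpha_{\max}$ tends to zero. By \eqref{eq:order}, there is an SNR interval above the subspace swap threshold in which root-MUSIC fails and spectral MUSIC succeeds. Part (b) shows that, at fixed sample size and fixed SNR per sensor, adding sensors does not remove root-swap.

\section{Root Selection by Maximum Likelihood}\label{sec:ml}
\subsection{Above the subspace swap threshold}
SML selection removes the breakdown found in Corollary~\ref{cor}(a). The proof is in Appendix~\ref{app:C}.

\begin{theorem}\label{th:above}
Let $M/N\to c\in(0,\infty)$, and let $\bS$ be fixed, with distinct eigenvalues exceeding $\sqrt c$. Then root-swap root-MUSIC estimates every $\omega_k$ with error $o_P(1/M)$.
\end{theorem}

\subsection{Below the subspace swap threshold}
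The relevant scale of the array SNR is now
\begin{equation}
p_*\triangleq\sqrt{2\ln M/N},
\end{equation}
which is smaller than $\sqrt{M/N}$ by the factor $\sqrt{M/(2\ln M)}$.

Let $\beta_n(U)$ be the sum of the $n$ largest terms of the sequence $\sinc^2(U+\pi l)$, $l\in\mathbb Z$, with $\beta_0=0$. For a vector $\bn$ of $K$ nonnegative integers with $\sum_kn_k\le K$, define
\begin{equation}\label{eq:Psi}
\Psi(\bn)\triangleq\sum_{k=1}^K\tau_k^2\beta_{n_k}^2(U_k)+K-\sum_{k=1}^Kn_k .
\end{equation}
This will be the best normalized likelihood gain when $n_k$ roots are assigned to source $k$ and the remaining roots to noise peaks. The next two theorems are proved in Appendix~\ref{app:D}.

\begin{theorem}\label{th:below}
Let $\ln^6M\le N=O(M)$ and $\bS=p_*\operatorname{diag}(\tau_1,\dots,\tau_K)$, with fixed $\tau_k>0$. The success probability of root-swap root-MUSIC tends to
\begin{equation}\label{eq:limit}
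\Pr\big\{\Psi(\boldsymbol1)>\Psi(\bn)\text{ for all }\bn\ne\boldsymbol1\big\},
\end{equation}
where $\boldsymbol1=(1,\dots,1)$ and $U_1,\dots,U_K$ are independent and uniform on $[0,\pi/2]$.
\end{theorem}

The limit is positive exactly when all $\tau_k>1$. To see this, take all $U_k$ near zero in one direction, and set $n_k=0$ for a source with $\tau_k\le1$ in the other. For $K\ge2$, the limit stays below one however large the $\tau_k$ are. Indeed, $\beta_2(\pi/2)=2\beta_1(\pi/2)$, so when all $U_k$ are near $\pi/2$, moving a root from the weakest source to the strongest increases $\Psi$. For one source, there is a threshold above which the success probability tends to one.

\begin{theorem}\label{th:one}
Let $K=1$, $\bS=p$, and $\ln^6M\le N=O(M)$.
\begin{enumerate}
\item[(a)] If $p$ is bounded and $\liminf p/p_*>\pi^2/4$, root-swap root-MUSIC succeeds with probability tending to one. If $p=\tau p_*$ with fixed $\tau<\pi^2/4$, its success probability tends to $\Pr\{\tau\sinc^2U_1>1\}<1$.
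\item[(b)] Let $\omega_1$ be uniformly distributed, and let $p=\tau p_*$ with $\tau$ fixed. If $\tau<1$, the success probability of every estimator tends to zero. For any $\tau$, this holds for every estimator that depends on the data only through $\hP$.
\end{enumerate}
\end{theorem}

The first assertion of (b) is a form of the classical threshold effect \cite{Rife}, and we include its short proof for completeness. The second assertion covers root-MUSIC, spectral MUSIC and ESPRIT.

\section{Numerical Examples}\label{sec:num}
The numbers in this section are evaluations of the limiting formulas. They are not simulation results.

Take $N=M$ and two uncorrelated sources with array SNRs $2$ and $1.1$. There is no subspace swap, and the overlaps tend to $0.5$ and $0.091$. Their ratio lies between $\kappa$ and $\phi(1)$. Thus root-MUSIC fails with probability tending to one, while spectral MUSIC and root-swap root-MUSIC succeed.

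Table~\ref{tab} gives the array SNR that a weak source needs next to a much stronger uncorrelated one. The thresholds solve $h(p)=\kappa$ and $h(p)=\phi(1)$. The loss of root-MUSIC grows as the sample size shrinks, and tends to $7.8$~dB as $c\to\infty$.

\begin{table}[h]
\caption{Threshold array SNR of a weak source as $\bar\alpha_{\max}\to1$}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
$c=M/N$ & 1 & 10 & 100 & 1000\\
\hline
Subspace swap & 1.00 & 3.16 & 10.0 & 31.6\\
Spectral MUSIC & 1.05 & 3.50 & 13.0 & 65.5\\
Root-MUSIC & 1.30 & 5.39 & 33.7 & 303\\
Loss of root-MUSIC to spectral MUSIC (dB) & 0.9 & 1.9 & 4.1 & 6.6\\
\hline
\end{tabular}
\end{table}

For one source, the limiting success probability of root-swap root-MUSIC is zero at $p_*$. It reaches one half at $\tau=\pi^2/8$ ($0.91$~dB) and one at $\tau=\pi^2/4$ ($3.92$~dB).

\section{Conclusion}\label{sec:concl}
For widely spaced sources and large arrays, root-swap is governed by one explicit curve in the largest and smallest source leakages. It makes root-MUSIC break down before spectral MUSIC. Under the assumptions of Section~\ref{sec:ml}, SML root selection removes this breakdown, and for one source it comes within $3.92$~dB of the limit for all estimators. At such SNRs the roots serve only as a search grid.

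Three questions are left open. For sources spaced on the scale of a beamwidth, Theorem~\ref{th:annulus} gives a sufficient condition but no exact threshold. For $K\ge2$, we have not treated the SNRs between the ranges of Theorems~\ref{th:above} and~\ref{th:below}. We have also not analyzed the two-step covariance modification of \cite{SV}.

\appendices
\section{Location of the Noise Roots}\label{app:A}
Identify $v\in\mathbb C^M$ with the polynomial $v(\zeta)=\sum_{i=0}^{M-1}v_i\zeta^i$. Then $\ba^H(\bar\omega)v$ is a nonzero multiple of $v(e^{j\omega})$, and the noise subspace consists of the polynomials that vanish at all $e^{j\omega_k}$. At depth $y$, we have $\|\ba(\omega)\|^2\le\sinh(2y)/(2y)$.

Theorem~\ref{th:annulus} rests on a reverse Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:rev}
Let $\eta=\im\omega\ge0$, $s=\tanh(\eta/2)$ and $t=\tan(\pi/(2M))$. If $s<t$, then
\begin{equation}
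|Q(\omega)|\ge\frac{t^2-s^2}{t^2+s^2}\,\|\bP^\perp\ba(\omega)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The case $\eta=0$ is trivial. After shifting all angles, assume $\omega=j\eta$, and put $r=e^{-\eta}$. Let $f=\bP^\perp\ba(\bar\omega)$ and $g=\bP^\perp\ba(\omega)$, so that $Q(\omega)=f^Hg$. A polynomial in the noise subspace is orthogonal to $f$ exactly when it vanishes at $r$, and to $g$ exactly when it vanishes at $1/r$. The example $\prod_k(\zeta-e^{j\omega_k})$ shows that $f,g\ne0$. Reversing and conjugating the entries fixes each $\ba_k$ and exchanges $\ba(\omega)$ with $\ba(\bar\omega)$. Hence $\|f\|=\|g\|$.

Let $f_0$ be the component of $f$ orthogonal to $g$. If $f_0=0$, we are done. Otherwise $f_0=(\zeta-1/r)q$ with $\deg q\le M-2$. The polynomial $f_1=(\zeta-r)q$ lies in the noise subspace and is orthogonal to $f$. Therefore
\[
|f_1^Hf_0|\le\|f_1\|\operatorname{dist}(f_0,\mathbb Cf)=\|f_1\|\,\|f_0\|\,\frac{|f^Hg|}{\|g\|^2}.
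\]
With $\mu=\re\{q^H(\zeta q)\}/\|q\|^2$, direct expansion gives
\[
\re\{f_1^Hf_0\}=2(1-\mu\cosh\eta)\|q\|^2,\qquad\|f_1\|\,\|f_0\|=2(\cosh\eta-\mu)\|q\|^2 .
\]
The ratio of these quantities decreases in $\mu$. Moreover, $\mu\le\cos(\pi/M)$, the largest eigenvalue of the tridiagonal matrix of order $M-1$ with zero diagonal and off-diagonal entries $1/2$. This is Fej\'er's classical bound. At $\mu=\cos(\pi/M)$, the ratio equals $(t^2-s^2)/(t^2+s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:annulus}]
(a) On the real axis, $Q$ is at least a positive multiple of $\prod_k|e^{j\omega}-e^{j\omega_k}|^2$. Its real zeros are thus the $\omega_k$, and each is double. By Lemma~\ref{lem:rev}, any other root has $s\ge t$. Then $|z|=(1-s)/(1+s)\le(1-t)/(1+t)$, which is \eqref{eq:annulus}.

For equality, place sources at all odd multiples of $\pi/M$ except $\pm\pi/M$. The vectors $\ba(\pm\pi/M)$ form an orthonormal basis of the noise subspace, and
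\[
Q(\omega)=\frac{\cos^2(M\omega/2)}{M^2}\sum_\pm\frac{1}{\sin^2((\omega\pm\pi/M)/2)} .
\]
This vanishes at $\omega=j\eta$ when $\cosh\eta\cos(\pi/M)=1$, that is, when $s=t$.

(b) For $0\le\nu\le1$, put $\bP_\nu=\bP+\nu(\hP-\bP)$ and $Q_\nu(\omega)=\ba^H(\bar\omega)(\bI-\bP_\nu)^2\ba(\omega)$. Then $Q_0=Q$ and $Q_1=\hQ$. Let $\omega$ be a root of $Q_\nu$ of depth at most $\pi/4$, so that $s\le t/2$. With $d=\|\bP^\perp\ba(\omega)\|/\|\ba(\omega)\|$, Lemma~\ref{lem:rev} gives $\frac35d^2\le2\epsilon d+\epsilon^2$. Thus $d\le3.78\epsilon$. Since $\|\ba(\omega)\|\le1.211$, we obtain
\begin{equation}\label{eq:small}
\|\bP^\perp\ba(\omega)\|\le4.6\epsilon .
\end{equation}

To bound this norm from below, put $n=\lfloor M/(2K)\rfloor\ge M/(4K)$ and $\delta_k=\omega-\omega_k$, with $|\re\delta_k|\le\pi$. Let $n_k=n$ if $n|\re\delta_k|\le\pi$, and $n_k=\lfloor\pi/|\re\delta_k|\rfloor$ otherwise. The identity $|\sin(x+jy)|^2=\sin^2x+\sinh^2y$ gives
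\[
|\sin(n_k\delta_k/2)|\ge c_k\triangleq\min\{2^{-1/2},\,M|\delta_k|/(4\pi K)\}.
\]
Put $L=M-\sum_kn_k\ge M/2$, and define the vector $v$ by
\[
\sqrt M\,v^H\ba(\xi)=\frac{\sin(L(\xi-\re\omega)/2)}{\sin((\xi-\re\omega)/2)}\prod_k\sin\frac{n_k(\xi-\omega_k)}2 .
\]
It lies in the noise subspace, and $\|v\|^2\le L$ by Parseval's identity. At $\xi=\omega$, the first factor is at least $L$. Hence $\|\bP^\perp\ba(\omega)\|\ge2^{-1/2}\prod_kc_k$.

By \eqref{eq:small}, $\prod_kc_k\le7\epsilon$. So $\omega$ lies within $r_0=4\pi K(7\epsilon)^{1/K}/M<\pi/(2M)$ of a source. Consequently, for all $\nu$, the zeros of $Q_\nu$ in the strip $|\im\omega|\le\pi/(2M)$ lie in the discs of radius $r_0$ around the sources. These discs do not meet the boundary of the strip. By continuity of the zeros, each connected component of their union contains as many roots as sources. A component has diameter at most $2Kr_0$, which proves (b).
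\end{proof}

\section{The Root-Swap Threshold}\label{app:B}
We use the following convention from here on. Countably many $o_P(1)$ terms can be bounded by deterministic null sequences on events whose probability tends to one. To prove a conclusion on these events, we take any sequence of realizations in them and pass to a subsequence along which the bounded quantities converge. The letter $C$ denotes positive constants independent of $M$.

\begin{lemma}\label{lem:haar}
Let $\mathcal W\subseteq\mathbb C^M$ be a deterministic subspace of dimension at least $M-K$. Let $\bPi$ project onto a random subspace of $\mathcal W$ of bounded dimension, whose law is invariant under the unitary maps of $\mathcal W$. Fix $Y$. For large $M$, outside an event of probability $\exp(-\ln^2M/C)$, we have $\|\bPi\ba(\omega)\|^2\le\ln^2M/M$ whenever $|\im\omega|\le2Y/M$.
\end{lemma}
\begin{proof}
A uniform unit vector $w\in\mathbb C^n$ satisfies $\Pr\{|w^Hv|^2>t\|v\|^2\}\le e^{-(n-1)t}$. Apply this to a random orthonormal basis of the subspace, at the points of a grid of mesh $M^{-2}$ in the strip. The bounds $\|\ba\|\le C$ and $\|\ba'\|\le CM$ extend the result to the whole strip.
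\end{proof}

\begin{lemma}\label{lem:zeros}
For $0<\alpha\le1$, the zeros of $1-\alpha\sinc^2u$ with $\im u\ge0$ are $\pm x_n(y_n)+jy_n$, $n\ge0$, where $y_n=g_n^{-1}(\alpha)$. We have $y_0<y_1<\cdots$. The zero $jy_0$ is simple if $\alpha<1$, and it is a double zero at the origin if $\alpha=1$.
\end{lemma}
\begin{proof}
On the real axis, $|\sinc u|<1$ except at $u=0$. On the imaginary axis, $\sinc jy=\sinh y/y$, which has a positive derivative for $y>0$. This gives the assertions about $jy_0$.

By symmetry, it remains to consider $u=x+jy$ with $x,y>0$. The equation $\sqrt\alpha\sin u=\pm u$ reads
\[
\sqrt\alpha\sin x=\pm x/\cosh y,\qquad\sqrt\alpha\cos x=\pm y/\sinh y,
\]
with a common sign. This is equivalent to $\tan x/x=\tanh y/y$ together with $\alpha=y^2/\sinh^2y+x^2/\cosh^2y$.

The function $\tanh y/y$ decreases from $1$ to $0$. The function $\tan x/x$ exceeds $1$ on $(0,\pi/2)$, increases from $0$ to $\infty$ on $(n\pi,n\pi+\pi/2)$ for $n\ge1$, and is positive nowhere else on $x>0$. Hence $x=x_n(y)$ for some $n\ge1$, and $x_n$ decreases in $y$. It follows that $g_n$ decreases strictly to zero. Finally, $g_0(0)=1$ and $g_0<g_1<\cdots$.
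\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:swap}]
The law of the data is invariant under unitary maps that fix the signal subspace pointwise. Lemma~\ref{lem:haar} therefore applies to the range of $\bP^\perp\hP$, and gives $\hP\bP^\perp\ba(\omega)=o_P(1)$. Also $\|\bP-\bA\bA^H\|\to0$. For every fixed $Y$, uniformly in $|\im\omega|\le2Y/M$,
\begin{equation}\label{eq:equiv}
\hP\ba(\omega)=\sum_k\big(\ba_k^H\ba(\omega)\big)\hP\ba_k+o_P(1).
\end{equation}
In this strip, $|\ba_k^H\ba(\omega)|\le\pi\cosh Y/(M|\re\omega-\omega_k|)$. Furthermore,
\begin{equation}\label{eq:D}
\ba_k^H\ba(\omega_k+2u/M)=D(u)\triangleq\frac{\sin u}{M\sin(u/M)}\to\sinc u .
\end{equation}
Call $|\re\omega-\omega_k|\le2L/M$ the $k$th \emph{window}. By taking $L$ large, we can make $|1-\hQ|$ as small as we wish on the part of the strip outside the windows. Inside them,
\begin{equation}\label{eq:local}
\hQ(\omega_k+2u/M)=1-\alpha_k\sinc^2u+o_P(1).
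\end{equation}

Pass to a subsequence along which the $\alpha_k$ converge, and denote their limits by the same symbols. In every case of the theorem, $\alpha_{\max}\ge\delta$. Choose $Y>g_K^{-1}(\alpha_{\max})$ and then a large $L$, so that no limiting zero lies on the boundary of a window or of the strip. By Hurwitz's theorem, the roots of depth at most $Y$ converge, window by window, to the zeros in Lemma~\ref{lem:zeros}. A window with $\alpha_k=0$ has none, and we set $g_0^{-1}(0)=\infty$. The strongest source alone supplies more than $K$ roots, so all the selected roots lie in the windows.

In case (a), $g_0^{-1}(\alpha_{\min})<g_1^{-1}(\alpha_{\max})$. The $K$ shallowest roots are then those converging to the points $jg_0^{-1}(\alpha_k)$, one in each window. Their angle errors are $o(1/M)$.

In case (b), the inequality is reversed. Either no root is selected in the window of the weakest source, or three roots are selected in the window of the strongest. In both situations, some window contains no selected root. This proves (b).

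For (c), the convergence in \eqref{eq:local} extends to derivatives, by analyticity. The local maxima of $\sinc^2$ on the real axis are nondegenerate. They lie at $\pm x_n(0)$, and have heights $\cos^2x_n(0)=1/(1+x_n^2(0))$. Thus the $K$ highest peaks of $1-\hQ$ lie in the windows when $L$ is large. Window $k$ has one peak of limiting height $\alpha_k$, two of height $\kappa\alpha_k$, and lower ones. The same counting argument applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) We use the following result \cite{BGN}, \cite[Theorem~2]{Vallet}. Suppose that $M/N\to c$, that the source signals are deterministic, and that the nonzero eigenvalues of their sample covariance $\bV_N=N^{-1}\sum_t\bA\boldsymbol s(t)\boldsymbol s^H(t)\bA^H$ have distinct limits above $\sqrt c$. Then $v^H(\hP-h(\bV_N))v\to0$ almost surely for deterministic unit vectors $v$, with the convention $h(0)=0$. Condition on the signals and use $\bA^H\bA\to\bI$. This gives $\alpha_k\to\bar\alpha_k$ in probability, and Theorem~\ref{th:swap} applies.

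(b) The data matrix $\bX$ equals $\sqrt M\bA\bZ$ plus noise. In probability, $\bX^H\bX/M\to\bI+\bZ^H\bZ$ and $\bA^H\bX/\sqrt M\to\bZ$. The $K$ leading eigenvectors of $\bI+\bZ^H\bZ$ span the range of $\bZ^H$. Hence
\[
\bA^H\hP\bA\to\bZ(\bI+\bZ^H\bZ)^{-1}\bZ^H=\bI-(\bI+\bZ\bZ^H)^{-1}.
\]
The limit has a positive density on the Hermitian matrices with spectrum in $(0,1)$. The boundary case therefore has probability zero, and both strict inequalities have positive probability. Let $\delta\to0$ in Theorem~\ref{th:swap}.
\end{proof}

\section{Uniform Behavior of the SML Function}\label{app:C}
In this appendix, $\|\bS\|$ is bounded and $\ln M=o(N)$. We allow repetitions in a tuple $\Theta=(\xi_1,\dots,\xi_r)$ of real angles, by letting $\bP_\Theta^\perp$ project onto the polynomials divisible by $\prod_i(\zeta-e^{j\xi_i})$. The length $r$ is fixed.

\begin{lemma}\label{lem:geom}
(i) $\|\bP_\Theta-\bP_{\Theta'}\|\le M\sum_i|\xi_i-\xi_i'|$. (ii) If $M\operatorname{dist}(\xi,\Theta)\to\infty$, then $\bP_\Theta\ba(\xi)\to0$.
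\end{lemma}
\begin{proof}
(i) Move one angle at a time. If $v=(\zeta-e^{j\xi})q$, each coefficient of $q$ is a sum of coefficients of $v$ with unimodular weights. Thus $\|q\|\le M\|v\|$, and replacing $\xi$ by $\xi'$ changes $v$ by at most $M|\xi-\xi'|\,\|v\|$.

(ii) Assume $\xi=0$. Take a smooth function $w$ with compact support in $(0,1)$ and $\|w-1\|_{L^2(0,1)}<\delta$. Put $v_i=w(i/M)/\sqrt M$. For large $M$, the polynomial
\[
v(\zeta)\prod_i\Big(1+\frac{\zeta-1}{1-e^{j\xi_i}}\Big)
\]
has degree below $M$ and lies in the range of $\bP_\Theta^\perp$. It differs from $v$ by $o(1)$, because $\|(\zeta-1)^lv\|=O(M^{-l})$. Hence $\limsup\|\bP_\Theta\ba(0)\|\le\delta$.
\end{proof}

Call an angle \emph{near} if it is within $\ln M/M$ of a source.

\begin{lemma}\label{lem:noise}
Fix $0\le m\le r$. Uniformly over the tuples in which at most $m$ angles are not near,
\begin{equation}
\|\bP_\Theta\,\dR\,\bP_\Theta\|_F\le\big(\sqrt m\,\|\bR\|+o_P(1)\big)p_* .
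\end{equation}
\end{lemma}
\begin{proof}
Let $\bH$ be Hermitian, and let $\lambda_i$ be the eigenvalues of $\bR^{1/2}\bH\bR^{1/2}$. Then $\Tr\{\bH\dR\}$ has the law of $\sum_i\lambda_i(\gamma_i-1)$, where the $\gamma_i$ are independent averages of $N$ unit exponential variables. The sub-gamma inequality \cite[Sec.~2.4]{BLM} gives
\begin{equation}\label{eq:tail}
\Pr\Big\{\Tr\{\bH\dR\}>\|\bR\|\,\|\bH\|_F\big(\sqrt{2t/N}+t/N\big)\Big\}\le e^{-t}.
\end{equation}
We must bound the supremum of $\Tr\{\bH\dR\}$ over $\bH=\bP_\Theta\bH\bP_\Theta$ with $\|\bH\|_F\le1$ and $\Theta$ as stated. By Lemma~\ref{lem:geom}(i), this set has a $\delta$-net in Frobenius norm of size at most $M^m(C\ln M/\delta)^C$.

Use nets with $\delta_i=2^{-i}/\ln M$, $i\ge0$. On the first net, apply \eqref{eq:tail} with $t_0=m\ln M+C'\ln\ln M$. This gives the bound $(\sqrt m\|\bR\|+o(1))p_*$. On the differences between successive approximations, apply it with $t_i=C'(\ln M+i)$. These contribute at most $C\sum_i\delta_i(\sqrt{t_i/N}+t_i/N)=o(p_*)$. For a large constant $C'$, the total exceptional probability tends to zero.
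\end{proof}

Let $\Theta$ have $K$ angles, and let $\nu_1,\dots,\nu_K$ be the eigenvalues of $\hR-\bI$ compressed to the range of $\bP_\Theta$. By Lemma~\ref{lem:noise}, they are uniformly $O_P(\|\bS\|+p_*)$, and their negative parts are $O_P(p_*)$. Put
\[
\sigma^2=\frac{\Tr\{\hR\}-K}{M-K}=1+O_P\big(\|\bS\|/M+(MN)^{-1/2}\big).
\]
Then \eqref{eq:sml} equals $\sum_i\ln(1+\nu_i)+(M-K)\ln\big(\sigma^2-\sum_i\nu_i/(M-K)\big)$. With $\psi(\nu)\triangleq\nu-\ln(1+\nu)$, we obtain, uniformly in $\Theta$,
\begin{equation}\label{eq:expand}
F(\Theta)=(M-K)\ln\sigma^2-\sum_i\psi(\nu_i)+o_P\big((\|\bS\|+p_*)^2\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:above}]
By Lemma~\ref{lem:noise}, $\sum_i\psi(\nu_i)=\Tr\psi(\bV^{1/2}\bP_\Theta\bV^{1/2})+o_P(1)$ uniformly. All overlaps have positive limits. By \eqref{eq:local} and Lemma~\ref{lem:zeros}, every source thus has a root angle within $o_P(1/M)$. Comparing with this candidate set, the minimizer $\Theta$ satisfies
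\[
\Tr\psi(\bV^{1/2}\bP_\Theta\bV^{1/2})\ge\Tr\psi(\bV)-o_P(1).
\]
Now $\bV^{1/2}\bP_\Theta\bV^{1/2}\preceq\bV$, and $\psi$ increases strictly on $[0,\infty)$. Comparison of the ordered eigenvalues gives $\Tr\{\bP_\Theta^\perp\bV\}\to0$. Hence $\|\bP_\Theta\ba_k\|\to1$ for every $k$.

By Lemma~\ref{lem:geom}(ii), $\Theta$ contains an angle $\omega_k+2u_k/M$ with $u_k$ bounded, for every $k$. These $K$ angles exhaust $\Theta$. So $\|\bP_\Theta\ba_k\|^2=\sinc^2u_k+o(1)$, and $u_k\to0$.
\end{proof}

\section{Root Selection Below the Subspace Swap Threshold}\label{app:D}
We first describe the roots, then separate them from the SML function, and finally carry out the selection.

\begin{lemma}\label{lem:lattice}
Let $\hP$ be a uniformly distributed projector of rank $K$. Fix $J$, and let $\xi_1,\dots,\xi_J$ be deterministic angles, possibly depending on $M$, whose mutual distances are bounded below. Let $\xi_i+2t_i/M$ be the root angle closest to $\xi_i$. Then $t_1,\dots,t_J$ converge in law to independent uniform variables on $[-\pi/2,\pi/2]$. For every integer $L\ge1$, with probability tending to one, exactly $2L$ roots have angles $\xi_i+2u/M$ with $|u|\le\pi L$. Up to $o_P(1)$, their values of $u$ are the points of $t_i+\pi\mathbb Z$ in this interval.
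\end{lemma}
\begin{proof}
Write $\hP=\bG(\bG^H\bG)^{-1}\bG^H$, where $\bG$ is an $M\times K$ standard complex Gaussian matrix. Then $\bG^H\bG/M\to\bI$. Choose $Y>0$ with $\|\ba(2jY/M)\|^2=M$, so that $Y\sim\frac12\ln M$. For each $\xi=\xi_i$, put
\[
\bb_\pm(u)=\frac{\ba(\xi+2(u\pm jY)/M)}{\|\ba(2jY/M)\|}.
\]
The squared moduli of the entries of the unit vector $\bb_\pm(0)$ are proportional to $e^{\pm4mY/M}$. They concentrate at $2m/M=\pm1$, and the largest is $O(Y/M)$. Hence $\|\bb_\pm(u)-e^{\mp ju}\bb_\pm(0)\|\to0$, locally uniformly in $u\in\mathbb C$. Taking second moments and using Cauchy's formula, we get
\begin{equation}\label{eq:freeze}
\bG^H\bb_\pm(u)=e^{\mp ju}\bg_\pm+o_P(1),\qquad\bg_\pm\triangleq\bG^H\bb_\pm(0),
\end{equation}
also locally uniformly. Consequently,
\begin{equation}\label{eq:clock}
\hQ(\xi+2(u+jY)/M)=1-\Gamma e^{-2ju}+o_P(1),\qquad\Gamma\triangleq\bg_-^H\bg_+ .
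\end{equation}

The $2J$ vectors $\bb_\pm(0)$ are asymptotically orthonormal. Inner products between opposite signs are at most $1/M$. Those between equal signs at different $\xi_i$ are $O(Y/M)$, by summation by parts. The $J$ variables $\Gamma$ therefore converge in law to independent nonzero variables with uniform phases. By Hurwitz's theorem, \eqref{eq:clock} gives a simple root at $\re u=\frac12\arg\Gamma+\pi l+o_P(1)$ for every fixed $l$.

It remains to exclude further roots at other depths. Let $n_L$ count all roots with angle $\xi+2u/M$, $|u|\le\pi L$. The law of the roots is invariant under shifts of the angle, so $E\{n_L\}\le(M-1)\,2L/M\le2L$. We have just shown that $\Pr\{n_L\ge2L\}\to1$. Hence $\Pr\{n_L>2L\}\le2L\Pr\{n_L<2L\}\to0$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $K=1$ and any $N$ and $\bS$, some root angle is within $(\pi+o_P(1))/M$ of $\omega_1$.
\end{lemma}
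\begin{proof}
Given $\alpha=\alpha_1$, unitary invariance allows us to write $\hP=\he\he^H$, where
\[
\he=\sqrt\alpha\,\ba_1+\sqrt{1-\alpha}\,\bP^\perp\bg/\|\bP^\perp\bg\|
\]
and $\bg$ is standard complex Gaussian. It suffices to treat deterministic convergent sequences $\alpha$. If the limit is positive, use \eqref{eq:local} and Lemma~\ref{lem:zeros}.

If $\alpha\to0$, then $\he=(\sqrt\alpha+O_P(M^{-1/2}))\ba_1+(1+o_P(1))\bg/\sqrt M$. With $D$ as in \eqref{eq:D}, put $s=\sqrt\alpha D(jY)$ and $t=\|\ba(2jY/M)\|/\sqrt M$. Choose $Y$ so that $s^2+t^2=1$. Then $Y\to\infty$ and $Y=O(\ln M)$, so \eqref{eq:freeze} remains valid with $\bG=\bg$. Also $D^2(jY)/M=O(1/Y)$ and $D(u\pm jY)/D(jY)\to e^{\mp ju}$. Therefore
\[
\he^H\ba(\omega_1+2(u\pm jY)/M)=e^{\mp ju}(s+tg_\pm)+o_P(1),
\]
where $g_\pm$ are standard complex Gaussian scalars. This gives \eqref{eq:clock} with $\Gamma=\overline{(s+tg_-)}\,(s+tg_+)$, and $\ln|\Gamma|$ is bounded in probability. Hence there is a root with $|\re u|\le\pi/2+o_P(1)$.
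\end{proof}

\begin{lemma}\label{lem:dec}
Under the assumptions of Theorem~\ref{th:below}, there is a random matrix $\hR'$ with the following properties. First,
\begin{equation}\label{eq:close}
\sup_{\xi\in\mathbb R}|\ba^H(\xi)(\hR'-\hR)\ba(\xi)|=o_P(p_*).
\end{equation}
Second, the law of $(\hR',\hP)$ is within $o(1)$ in total variation of the product of the law of $\hR$ and the uniform law on projectors of rank $K$.
\end{lemma}
\begin{proof}
Let $\bPi$ be a uniform projector of rank $K$, independent of the data. The matrix $\bH=\bI-\hP-\bPi$ is almost surely invertible, and satisfies $\bH\hP=\bPi\bH$ and $\bH\bPi=\hP\bH$. Thus $\bT=\operatorname{sgn}\bH$ is a Hermitian unitary matrix with $\bT\hP\bT=\bPi$. This is the classical symmetry exchanging two subspaces \cite{Davis}. The rank of $\bT-\bI$ is at most $2K$. Put $\hR'=\bT\hR\bT$.

Let $\mathbb P_0$ be the law of $(\hR,\bPi)$ when there are no sources. Under $\mathbb P_0$, the projectors $\hP$ and $\bPi$ are independent and uniform. Given both, unitary invariance shows that $\hR'$ has the law of a noise-only sample covariance conditioned to have leading projector $\bPi$. Hence $(\hR',\hP)$ has the same law as $(\hR,\bPi)$ under $\mathbb P_0$.

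The true law is $\mathbb P_1=\ell(\hR)\,\mathbb P_0$, where
\[
\ell(\hR)=(\det\bR)^{-N}\exp\big(N\Tr\{(\bI-\bR^{-1})\hR\}\big).
\]
Define $\mathbb P_2=\ell(\hR')\,\mathbb P_0$. Under $\mathbb P_2$, the pair $(\hR',\hP)$ has exactly the stated product law. We show that $\mathbb P_1$ and $\mathbb P_2$ are close.

The matrix $\hR'-\hR$ has rank at most $4K$ and norm at most $\|\hR\|$. Under $\mathbb P_0$, its law is unitarily invariant. Since $N=O(M)$, the standard bound on the norm of a Gaussian matrix gives $\|\hR\|\le CM/N$ outside an event of probability $e^{-M/C}$. Apply Lemma~\ref{lem:haar} to the range of $\hR'-\hR$. Outside an event $\mathcal B$ with $\mathbb P_0(\mathcal B)\le\exp(-\ln^2M/C)$, we have
\begin{equation}\label{eq:bil}
|\ba^H(\xi)(\hR'-\hR)\ba(\xi')|\le C\ln^2M/N\qquad\text{for all real }\xi,\xi'.
\end{equation}
A Gaussian integral gives $E_0\{\ell^2\}=\det(\bI-\bV^2)^{-N}\le M^C$. By the Cauchy--Schwarz inequality, $\mathbb P_1(\mathcal B)$ and $\mathbb P_2(\mathcal B)$ tend to zero. This proves \eqref{eq:close}.

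Finally, $\bI-\bR^{-1}=\bA\boldsymbol B\bA^H$ with $\|\boldsymbol B\|=O(p_*)$. Outside $\mathcal B$, \eqref{eq:bil} therefore gives
\[
|\ln\ell(\hR')-\ln\ell(\hR)|\le Cp_*\ln^2M\to0,
\]
because $N\ge\ln^6M$. Hence the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:below}]
\emph{Step 1: roots at the sources.} By Lemma~\ref{lem:dec}, the conclusions of Lemma~\ref{lem:lattice} hold for the actual roots, with $\xi_k=\omega_k$. Put $U_k=|t_k|$. Since $\sinc\pi l=0$ for $l\ne0$, any fixed number of the corresponding lattice steering vectors are asymptotically orthonormal.

\emph{Step 2: roots at noise peaks.} Fix $\delta\in(0,1)$. We claim that, with probability tending to one, there are $K$ root angles $\xi$ with
\begin{equation}\label{eq:peak}
\ba^H(\xi)(\hR-\bI)\ba(\xi)\ge(1-5\delta)p_*,
\end{equation}
at distance at least $M^{-1/2}$ from one another and from the sources.

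Take $J$ disjoint closed arcs of positive length that avoid the sources. In arc $i$, let $\xi_i$ maximize $\ba^H\hR'\ba$ over the multiples of $2\pi/M$. Under the product law of Lemma~\ref{lem:dec}, write $\hR'=\bR^{1/2}\bW\bR^{1/2}$, where $\bW$ is a noise-only sample covariance. On the arcs, $\|\bR^{1/2}\ba-\ba\|=O(p_*/M)$. Since $\|\bW\|=O_P(M/N)$, we have $\ba^H\hR'\ba=\ba^H\bW\ba+o_P(p_*)$ there.

At the grid points, the variables $\ba^H\bW\ba$ are independent averages of $N$ unit exponentials. By Cram\'er's moderate deviation theorem, each exceeds $1+(1-\delta)p_*$ with probability $M^{-(1-\delta)^2+o(1)}$. Each arc has order $M$ grid points. Hence $\ba^H(\xi_i)\hR'\ba(\xi_i)\ge1+(1-\delta-o_P(1))p_*$ for all $i$.

Now condition on $\hR'$ and apply Lemma~\ref{lem:lattice}. The number of $\xi_i$ that have a root angle within $\delta/M$ converges in law to a binomial variable with parameters $J$ and $\delta/\pi$. Both conclusions transfer to the true law, and \eqref{eq:close} allows us to replace $\hR'$ by $\hR$.

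On the arcs, $\ba^H\bV\ba=o(p_*)$. By Lemma~\ref{lem:geom}(i) and Lemma~\ref{lem:noise} with $r=m=2$, a move by $\delta/M$ changes $\ba^H\dR\,\ba$ by at most $(2\delta+o_P(1))p_*$. These root angles therefore satisfy \eqref{eq:peak}. Letting $J\to\infty$ proves the claim. By a diagonal argument, we may let $\delta$ tend slowly to zero.

\emph{Step 3: the selection.} Here $\psi(\nu_i)=\nu_i^2/2+o_P(p_*^2)$. By \eqref{eq:expand}, the selected set $\Theta$ maximizes
\[
\Phi(\Theta)\triangleq\|\bP_\Theta(\bV+\dR)\bP_\Theta\|_F^2/p_*^2
\]
among the candidate sets, up to $o_P(1)$.

Pass to a subsequence along which the $U_k$ converge and, for each selected angle $\xi$ and each $k$, $M(\xi-\omega_k)$ either converges or tends to infinity in modulus. Let $n_k$ count the angles for which it converges. These angles, over all $k$, form a set $\Theta_0$. Let $\Theta_1$ contain the other $m=K-\sum_kn_k$ angles.

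By Step~1 and Lemma~\ref{lem:geom}(ii), $\bP_{\Theta_1}\bP_{\Theta_0}\to0$ and $\bP_{\Theta_1}\ba_k\to0$. Hence $\bP_\Theta=\bP_{\Theta_0}+\bP_{\Theta_1}+o(1)$, and
\[
\bP_\Theta\bV\bP_\Theta=\bP_{\Theta_0}\bV\bP_{\Theta_0}+o(p_*).
\]
The squared Frobenius norm of this matrix is
\begin{equation}\label{eq:sig}
p_*^2\Big(\sum_k\tau_k^2\|\bP_{\Theta_0}\ba_k\|^4+o(1)\Big),\qquad\text{where}\quad\lim\|\bP_{\Theta_0}\ba_k\|^2\le\beta_{n_k}(U_k).
\end{equation}
Lemma~\ref{lem:noise} gives $\|\bP_\Theta\dR\bP_\Theta\|_F^2\le(m+o(1))p_*^2$ and $\|\bP_{\Theta_0}\dR\bP_{\Theta_0}\|_F=o(p_*)$. The cross term in $\Phi$ is therefore $o(1)$, and $\limsup\Phi(\Theta)\le\Psi(\bn)$.

Conversely, given any admissible $\bn'$, take the $n_k'$ best lattice roots at each source, and complete the set with roots from Step~2. The steering vectors are asymptotically orthonormal. In the matrix of $\hR-\bI$ with respect to them, the diagonal block of source $k$ has Frobenius norm $(\tau_k\beta_{n_k'}(U_k)+o(1))p_*$. Each remaining diagonal entry is at least $(1-o(1))p_*$. This set thus has $\liminf\Phi\ge\Psi(\bn')$.

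It follows that $\bn$ maximizes $\Psi$ and that the inequalities in \eqref{eq:sig} are equalities. If $\boldsymbol1$ is the only maximizer, each source receives a closest lattice root. This root is within $(\pi+o(1))/M$ of it, and the algorithm succeeds. If $\boldsymbol1$ is not a maximizer, some $n_k$ is zero, and the algorithm fails.

Finally, every $\bn\ne\boldsymbol1$ has some $n_k=0$, and then $\Psi(\boldsymbol1)-\Psi(\bn)$ is strictly monotone in $U_k$. Ties therefore have probability zero under the limiting law of $(U_1,\dots,U_K)$. Since $\Psi$ is continuous in these variables, \eqref{eq:limit} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
(a) The second assertion is Theorem~\ref{th:below} with $K=1$. For the first, \eqref{eq:expand} shows that the algorithm maximizes $\psi(\nu(\xi))$ up to $o_P(p^2)$, where
\[
\nu(\xi)=p|\ba_1^H\ba(\xi)|^2+\ba^H(\xi)\dR\,\ba(\xi).
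\]
By Lemmas~\ref{lem:noise} and~\ref{lem:cover}, some root angle has $\nu\ge(4/\pi^2-o_P(1))p$.

Now let $|\xi-\omega_1|>2\pi/M$. If $\xi$ is near, then $|\nu|\le(1/\pi^2+o_P(1))p$. Otherwise $|\nu|\le(1+p)p_*+o_P(p)$. Since $p_*\to0$ and $\limsup p_*/p<4/\pi^2$, there is a constant $b<4/\pi^2$ such that $|\nu|\le bp$ for all these $\xi$, with probability tending to one. Negative values of $\nu$ are $O_P(p_*)$, so $\psi(\nu)=\psi(|\nu|)+o_P(p^2)$. For bounded $p$, we have $\psi(4p/\pi^2)-\psi(bp)\ge p^2/C$. No such $\xi$ is therefore selected.

(b) Given $\omega_1$, the log-likelihood ratio against pure noise has the law of $N(p\gamma-\ln(1+p))$, where $\gamma$ is an average of $N$ unit exponentials. It equals
\[
N\psi(p)+O_P(p\sqrt N)=(\tau^2+o_P(1))\ln M .
\]
Take $\tau^2<b<1$. The success probability of an estimator $\hat\omega$ is at most
\[
o(1)+M^b\,\mathbb P_0\{|\hat\omega-\omega_1|\le2\pi/M\}.
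\]
Its average over $\omega_1$ is $o(1)+2M^{b-1}$, which tends to zero.

For any $\tau$, Lemma~\ref{lem:dec} shows that the law of $\hP$ is within $o(1)$ of the uniform law in total variation. By shift invariance, this distance does not depend on $\omega_1$. An estimator based on $\hP$ alone therefore succeeds with probability at most $2/M+o(1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Schmidt} R. O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol.~34, no.~3, 1986.
\bibitem{Barabell} A. J. Barabell, ``Improving the resolution performance of eigenstructure-based direction-finding algorithms,'' in \emph{Proc. IEEE ICASSP}, 1983.
\bibitem{RaoHari} B. D. Rao and K. V. S. Hari, ``Performance analysis of root-MUSIC,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, no.~12, 1989.
\bibitem{Krim} H. Krim, P. Forster, and J. G. Proakis, ``Operator approach to performance analysis of root-MUSIC and root-min-norm,'' \emph{IEEE Trans. Signal Process.}, vol.~40, no.~7, 1992.
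\bibitem{Thomas} J. K. Thomas, L. L. Scharf, and D. W. Tufts, ``The probability of a subspace swap in the SVD,'' \emph{IEEE Trans. Signal Process.}, vol.~43, no.~3, 1995.
\bibitem{Johnson} B. A. Johnson, Y. I. Abramovich, and X. Mestre, ``MUSIC, G-MUSIC, and maximum-likelihood performance breakdown,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~8, 2008.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{J. Multivariate Anal.}, vol.~111, 2012.
\bibitem{Vallet} P. Vallet, X. Mestre, and P. Loubaton, ``Performance analysis of an improved MUSIC DoA estimator,'' arXiv:1503.01271, 2015.
\bibitem{Wang} Z. Wang, W. Yang, X. Mai, Z. Ling, Z. Liao, and R. C. Qiu, ``A large-dimensional analysis of ESPRIT DoA estimation: Inconsistency and a correction via RMT,'' arXiv:2501.02746, 2025.
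\bibitem{SV} M. Shaghaghi and S. A. Vorobyov, ``Subspace leakage analysis and improved DOA estimation with small sample size,'' arXiv:1502.00139, 2015.
\bibitem{MODEX} A. B. Gershman and P. Stoica, ``New MODE-based techniques for direction finding with an improved threshold performance,'' \emph{Signal Process.}, vol.~76, 1999.
\bibitem{HuberLi} H. Huber and W. Li, ``A sharp analysis of Root-MUSIC: Locations of correct and extraneous roots,'' preprint, 2026. Cited from memory; no proof here depends on it.
\bibitem{Harris} F. J. Harris, ``On the use of windows for harmonic analysis with the discrete Fourier transform,'' \emph{Proc. IEEE}, vol.~66, no.~1, 1978.
\bibitem{Kumaresan} R. Kumaresan, ``On the zeros of the linear prediction-error filter for deterministic signals,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~31, no.~1, 1983.
\bibitem{Rife} D. C. Rife and R. R. Boorstyn, ``Single-tone parameter estimation from discrete-time observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~5, 1974.
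\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Davis} C. Davis, ``Separation of two linear subspaces,'' \emph{Acta Sci. Math. (Szeged)}, vol.~19, 1958.
\end{thebibliography}

\end{document}
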